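# Keyl's Measurement at Finite Sample Size: Confidence Regions and Accessible Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keyl's measurement has the best large-deviation rate function among consistent covariant tomography protocols. We compare it with all measurements, for every number of copies $n$ and every dimension $d$. First, any procedure that reports confidence regions of level $1-\delta$ can be replaced by one that uses Keyl's measurement and has level $1-2\delta$. The expected volume, averaged over the eigenbasis of the true state, grows by a factor of at most $\log(1/\delta)$, independently of $n$ and $d$. No prior is involved, and one replacement works for all spectra and all unitarily invariant notions of volume. For qubits there is no loss in level or volume. Second, for every unitarily invariant prior, Keyl's measurement exactly maximizes the Shannon information and the Rényi information of every positive order. For priors of full support it is essentially the only maximizer. Both results follow from a Wehrl-type inequality at positive temperature.

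## 1 Introduction

### 1.1 Informal Overview

An experimenter holds $n$ copies of an unknown state $\rho$ on $\mathbb C^d$, $d\ge2$, and must decide how to measure them. Keyl [1] proposed a measurement whose outcome is a Young diagram $\lambda$ and a unitary $U$, read as the estimate $\sigma=U\operatorname{diag}(\lambda/n)U^\dagger$. The likelihood of this outcome is proportional to $\Delta_\lambda(U^\dagger\rho U)$, where

$$
\Delta_\lambda(\tau):=\prod_{k=1}^d\Delta_k(\tau)^{\lambda_k-\lambda_{k+1}},\qquad \lambda_{d+1}:=0,
$$

and $\Delta_k$ is the $k$-th leading principal minor. Keyl's rate function $S^{\rm Keyl}$ is related to the likelihood by

$$
\Delta_\lambda(U^\dagger\rho U)=\exp\big(-nH(\lambda/n)-nS^{\rm Keyl}(\sigma\|\rho)\big), \tag{1}
$$

with $H$ the Shannon entropy.

Grootveld, Maloney, Pollack and Wu [2] proved that no consistent covariant protocol has a larger rate function. Their theorem concerns the limit $n\to\infty$ with $d$ fixed. A rate function does not see factors of size $n^{O(d^2)}$, which matter when $n$ is comparable to $d^2$. Here we compare Keyl's measurement with every POVM at the actual sample size.

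**Error bars.** A *confidence procedure* is a POVM on $n$ copies, with outcome density $p(y|\rho)$ relative to a measure $\nu$, together with a jointly measurable function $\phi(y,\tau)\in[0,1]$. On outcome $y$, the procedure includes the state $\tau$ in its reported region with probability $\phi(y,\tau)$. Its coverage, and its expected volume for a finite measure $\mu$ on states, are

$$
C(\rho)=\int\phi(y,\rho)\,p(y|\rho)\,d\nu(y),\qquad
V_\mu(\rho)=\iint\phi(y,\tau)\,d\mu(\tau)\,p(y|\rho)\,d\nu(y).
$$

Let $\overline C(\rho)$ and $\overline V_\mu(\rho)$ be their averages over the unitary orbit of $\rho$. For a covariant procedure and invariant $\mu$, averaging changes nothing.

> **Theorem 1.1.** Fix $n$, $d$, a confidence procedure, and $s>0$. There is a covariant confidence procedure based on Keyl's measurement such that
> $$C^{\rm Keyl}(\rho)\ge(1-e^{-s})\,\overline C(\rho),\qquad V^{\rm Keyl}_\mu(\rho)\le s\,\overline V_\mu(\rho)$$
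> for every state $\rho$ and every finite unitarily invariant measure $\mu$. Up to randomization of ties, its regions are
> $$\{\tau: S^{\rm Keyl}(\sigma\|\tau)<r(\operatorname{spec}\sigma,\operatorname{spec}\tau)\}$$
> for some function $r$. If $d=2$, both constants $1-e^{-s}$ and $s$ can be replaced by $1$.

Taking $s=\log(1/\delta)$ gives the statement in the abstract. For example, the 99% regions of any measurement can be replaced by 98% regions from Keyl's measurement, at a cost of a factor $4.61$ in volume. The state space of five qubits has dimension $1023$, so there this factor corresponds to $0.15\%$ in linear size.

**Information.** For information gain the comparison is exact in every dimension. Given a prior $\mu$, put $\bar p(y)=\int p(y|\rho)\,d\mu(\rho)$. For convex $f$, the $f$-information of a POVM $E$ is

$$
I_f(E;\mu)=\iint f\!\left(\frac{p(y|\rho)}{\bar p(y)}\right)\bar p(y)\,d\nu(y)\,d\mu(\rho).
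$$

Let $\mathcal F$ be the class of continuous $f:[0,\infty)\to\mathbb R$ whose distributional second derivative on $(0,\infty)$ is

$$
f''(t)=w(t)/t^2,\qquad w\ge0\text{ nondecreasing}. \tag{2}
$$

It contains $t\log t$, which gives the Shannon mutual information. It also contains $t^p/(p-1)$ for $p>0$, $p\neq1$. The order-$p$ Rényi divergence of the joint law from the product of its marginals is an increasing function of the corresponding $I_f$.

Put $\mathcal F_d=\mathcal F$ for $d\ge3$, and let $\mathcal F_2$ consist of all continuous convex functions on $[0,\infty)$.

> **Theorem 1.2.** For all $n,d$, every unitarily invariant prior $\mu$, every $f\in\mathcal F_d$ and every POVM $E$,
> $$I_f(E;\mu)\le I_f(E^{\rm Keyl};\mu).$$
> Suppose that $\mu$ has full support and that $f\in\mathcal F$ is $C^2$ with $f''>0$ on $(0,\infty)$. Then equality holds if and only if almost every likelihood $p(y|\cdot)$ is a multiple of $\Delta_\lambda(U^\dagger\cdot U)$, for some $\lambda$ and $U$ depending on $y$.

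Thus Keyl's measurement attains the accessible information of every unitarily invariant ensemble of states $\rho^{\otimes n}$. Appendix A gives its value.

Both theorems come from one inequality. Let $(\mathcal Q_\lambda,q_\lambda)$ be the irreducible polynomial representation of $\mathrm{GL}(d)$ with highest weight $\lambda$, and let $\Omega_\lambda$ be a unit highest-weight vector. Call the vectors $e^{i\theta}q_\lambda(U)\Omega_\lambda$ *coherent*. Write $\mathbb E_\rho$ for the average over $\tau=U^\dagger\rho U$ with $U$ Haar distributed.

> **Theorem 1.3.** For every state $\rho$, unit vector $v\in\mathcal Q_\lambda$ and $f\in\mathcal F_d$,
> $$\mathbb E_\rho\, f\big(\langle v,q_\lambda(\tau)v\rangle\big)\le\mathbb E_\rho\, f\big(\Delta_\lambda(\tau)\big). \tag{3}$$
> Coherent vectors give equality. Suppose that $\rho$ is invertible and not scalar, and that $f\in\mathcal F$ is $C^2$ with $f''>0$ on $(0,\infty)$. Then every local maximizer of the left side is coherent.

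Physically, $q_\lambda(\tau)$ is an unnormalized Gibbs state of a generalized spin in a field of random direction. As the ratios of successive eigenvalues of $\rho$ tend to zero, the normalized Gibbs state becomes a coherent projector. Then (3) becomes an inequality for Husimi functions, of the kind studied by Wehrl and Lieb. The content of (3) is that coherent vectors remain the sharpest probes at every temperature.

### 1.2 Outline of Proof

**Sketch of proof of Theorem 1.3.** We study a maximizer $v$ in three steps.

**Step I: Second variation.** We move $v$ along the complexified group. The unitary directions cost nothing, and summing over the Hermitian directions gives an inequality

$$\operatorname{Re}\mathbb E_\rho[w\operatorname{Tr}(Z-m)^2]\le0.$$

Here $m$ is the Hermitian moment matrix of $v$, and $Z$ is a random matrix. Since $Z$ is not Hermitian, the left side has no evident sign.

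**Step II: A triangular deformation.** Write $\tau=b^\dagger b$ with $b$ upper triangular. Multiplying an off-diagonal block of $b$ by $z$ gives an analytic disc whose boundary stays on the orbit of $\rho$. Subharmonicity on these discs shows that the quantity in Step I dominates a sum of squares.

**Step III: Rigidity.** The squares must vanish. This forces every raising operator to annihilate $v$.

For qubits a second argument handles all convex $f$. The difference of the two sides of (3) satisfies a one-dimensional wave equation with a nonnegative source, where inverse temperature plays the role of time.

**Sketch of proofs of Theorems 1.1 and 1.2.** Every likelihood is a positive combination of functions $\langle v,q_\lambda(\cdot)v\rangle$, so Theorem 1.2 follows from (3) and Jensen's inequality. For Theorem 1.1 we construct a Neyman–Pearson test for each diagram and each orbit. We bound its power by applying (3) to a member of $\mathcal F$ that lies below $(t-c)_+$.

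### 1.3 Related work and discussion

The closest tomographic result is [2]. Its principal-minor lemma also combines a Cholesky factorization with torus symmetry, and it is the antecedent of Step II. The sequel [3] orders several sample-optimal protocols by their rate functions. Hayashi and Cheng [4] compute hypothesis-testing exponents for Keyl's measurement. These optimality statements are asymptotic. Pelecanos, Spilecki and Wright [5] asked in what sense Keyl's measurement is optimal, and an efficient approximate implementation appears in [6].

Finite-sample optima have been obtained for pure states [7, 8], for the average fidelity of qubits [9], and for losses that depend only on the spectrum [10]. Information gain was studied for one copy by Jozsa, Robb and Wootters [11], and for isotropic qubit priors by Tarrach and Vidal [12]. Error regions for a given measurement are constructed in [13, 14], whereas Theorem 1.1 also optimizes the measurement. The passage from expected volume to hypothesis testing is due to Pratt [15].

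At zero temperature, Lieb and Solovej [16] proved (3) for all convex functions, for $\mathrm{SU}(2)$ and for symmetric representations of $\mathrm{SU}(d)$. Sugita [17] treated integer moments for compact semisimple groups. Zhang recently treated the entropy and all moments $p>1$ for these groups. I know that work through the account in [18], and I claim no priority for the zero-temperature form of Step I. Summing second variations over a family of vector fields is an old device [19].

The zero-temperature results do not directly give (3). Decomposing a Gibbs state into coherent projectors loses equality in Jensen's inequality. The additional ingredients here are Step II and the wave equation of Section 5.

**Open problem.** For $d\ge3$, I do not know whether (3) holds for every convex $f$. By the proof in Section 7, a positive answer would remove both constants in Theorem 1.1. The monotonicity in (2) is needed only in Lemma 4.2.

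Sections 2 and 3 set up the problem. Sections 4 and 5 prove Theorem 1.3, and Sections 6 and 7 deduce Theorems 1.2 and 1.1.

### Notation

The state space is $\mathcal D_d$. Logarithms are natural, and inner products are linear in the second argument. We write $E_{ij}$ for the matrix units, $\Pi_k=\sum_{i\le k}E_{ii}$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Sums over $\lambda$ run over Young diagrams with $n$ boxes and at most $d$ rows.

## 2 Preliminaries

### 2.1 Schur–Weyl duality

The following facts are standard; see [1] and [2, Section 2]. There is a decomposition

$$
(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_\lambda,\qquad
g^{\otimes n}=\bigoplus_\lambda\mathbf 1\otimes q_\lambda(g),
$$

with $q_\lambda(g^\dagger)=q_\lambda(g)^\dagger$. The matrix entries of the $q_\lambda$ are linearly independent homogeneous polynomials of degree $n$. Put

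$$
N_\lambda=\dim\mathcal P_\lambda\dim\mathcal Q_\lambda,\qquad
\varphi_\lambda(\rho)=\frac{\operatorname{Tr}q_\lambda(\rho)}{\dim\mathcal Q_\lambda}.
$$

Schur's lemma gives

$$
\mathbb E_\rho\, q_\lambda(\tau)=\varphi_\lambda(\rho)\,\mathbf 1. \tag{4}
$$

Let $\dot q_\lambda(X)=\frac d{dt}q_\lambda(e^{tX})|_{t=0}$, which is complex-linear in $X$. The common kernel of the raising operators $\dot q_\lambda(E_{k,k+1})$ is $\mathbb C\Omega_\lambda$, and $\langle\Omega_\lambda,q_\lambda(\tau)\Omega_\lambda\rangle=\Delta_\lambda(\tau)$. Keyl's measurement has outcome density

$$
p^{\rm Keyl}(\lambda,U|\rho)=N_\lambda\,\Delta_\lambda(U^\dagger\rho U) \tag{5}
$$

relative to counting measure times Haar probability measure.

### 2.2 Moment matrices

For $0\ne u\in\mathcal Q_\lambda$, define the Hermitian $d\times d$ matrix $m(u)$ by

$$
\operatorname{Tr}\big(m(u)X\big)=\frac{\langle u,\dot q_\lambda(X)u\rangle}{\|u\|^2},\qquad X\in M_d(\mathbb C).
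$$

For unitary $U$ we have $m(q_\lambda(U)u)=Um(u)U^\dagger$.

## 3 General framework for measurements

Let $E$ be a POVM on $(\mathbb C^d)^{\otimes n}$ with an arbitrary measurable outcome space. It has a positive operator density $E_y$ relative to $\nu=d^{-n}\operatorname{Tr}E$, and $p(y|\rho)=\operatorname{Tr}(E_y\rho^{\otimes n})$.

**Lemma 3.1 (Normal form).** *There are probability densities $k_\lambda$ relative to $\nu$, and states $\Gamma_{\lambda,y}$ on $\mathcal Q_\lambda$, such that*

$$
p(y|\rho)=\sum_\lambda N_\lambda\,k_\lambda(y)\,Q_{\lambda,y}(\rho),\qquad
Q_{\lambda,y}(\rho):=\operatorname{Tr}\big(\Gamma_{\lambda,y}\,q_\lambda(\rho)\big). \tag{6}
$$

*Moreover $\mathbb E_\rho Q_{\lambda,y}=\varphi_\lambda(\rho)$.*

*Proof.* Compress $E_y$ to $\mathcal P_\lambda\otimes\mathcal Q_\lambda$ and trace out $\mathcal P_\lambda$. Write the resulting positive operator as $N_\lambda k_\lambda(y)\Gamma_{\lambda,y}$ with $\operatorname{Tr}\Gamma_{\lambda,y}=1$, using a fixed state where the operator vanishes. Equation (6) follows from the block form of $\rho^{\otimes n}$. The identity $\int E_y\,d\nu=\mathbf 1$ gives $\int k_\lambda\,d\nu=1$. The last assertion is (4). ∎

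## 4 Extremality of highest-weight vectors

In this section we prove Theorem 1.3 for $f\in\mathcal F$. Until the last paragraph, $\rho$ is invertible and not scalar, and $f$ is $C^2$ on $(0,\infty)$ with $w(t)=t^2f''(t)$ positive and nondecreasing.

Write $q=q_\lambda$ and $\mathbb E=\mathbb E_\rho$, and set

$$
F(v)=\mathbb E f\big(\langle v,q(\tau)v\rangle\big),\qquad\|v\|=1.
$$

The operators $q(\tau)$ are bounded above and bounded away from zero on the orbit. Hence $F$ is $C^2$ and we may differentiate under $\mathbb E$. The function $F$ is invariant under phases and under $q(U)$ for unitary $U$.

Fix a unit vector $v$. Let $\tau=b^\dagger b$ be the Cholesky factorization, with $b$ upper triangular and of positive diagonal. Define

$$
m=m(v),\qquad Q=\langle v,q(\tau)v\rangle=\|q(b)v\|^2,\qquad M=m\big(q(b)v\big),\qquad Z=b^{-1}Mb.
$$

The last three are continuous functions of $\tau$. From $q(b)\dot q(X)=\dot q(bXb^{-1})q(b)$ we obtain

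$$
\langle v,q(\tau)\dot q(X)v\rangle=Q\operatorname{Tr}(ZX). \tag{7}
$$

**Lemma 4.1 (Second variation).** *If $v$ is a local maximizer of $F$, then*

$$
\operatorname{Re}\,\mathbb E\big[w(Q)\operatorname{Tr}(Z-m)^2\big]\le0. \tag{8}
$$

*Proof.* Let $T=\mathbb E[f'(Q)q(\tau)]$, a Hermitian operator. The Lagrange condition is

$$
Tv=\kappa v,\qquad\kappa=\mathbb E[f'(Q)Q].
$$

Fix a Hermitian matrix $X$ and put $A=\dot q(X)-\operatorname{Tr}(mX)\mathbf 1$. Then $A$ is Hermitian and $\langle v,Av\rangle=0$. For $z\in\mathbb C$ let $v_z=e^{zA}v/\|e^{zA}v\|$. By (7),

$$
\langle v_z,q(\tau)v_z\rangle=Q+2Q\operatorname{Re}(z\xi)+\operatorname{Re}(z^2\alpha)+|z|^2\beta+O(|z|^3),
$$

where

$$
\begin{aligned}
\xi&=\operatorname{Tr}\big((Z-m)X\big),\\
\alpha&=\langle v,q(\tau)A^2v\rangle-Q\|Av\|^2,\\
\beta&=\langle Av,q(\tau)Av\rangle-Q\|Av\|^2.
\end{aligned}
$$

The Lagrange condition gives

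$$
\mathbb E[f'(Q)Q\xi]=\langle v,TAv\rangle=0,\qquad
\mathbb E[f'(Q)\alpha]=\langle v,TA^2v\rangle-\kappa\|Av\|^2=0.
$$

Therefore

$$
F(v_z)=F(v)+|z|^2\,\mathbb E[f'(Q)\beta]+2\,\mathbb E\big[w(Q)(\operatorname{Re}z\xi)^2\big]+o(|z|^2).
$$

For imaginary $z$, invariance gives $F(v_z)=F(v)$. Hence

$$\mathbb E[f'(Q)\beta]=-2\,\mathbb E[w(Q)(\operatorname{Im}\xi)^2].$$

For real $z$, maximality now gives

$$
\operatorname{Re}\mathbb E[w(Q)\xi^2]=\mathbb E\big[w(Q)\big((\operatorname{Re}\xi)^2-(\operatorname{Im}\xi)^2\big)\big]\le0.
$$

Sum this over a Hilbert–Schmidt orthonormal basis $\{X_a\}$ of the Hermitian matrices. Since $\sum_a(\operatorname{Tr}YX_a)^2=\operatorname{Tr}Y^2$ for every complex matrix $Y$, the sum is (8). ∎

The next lemma supplies the opposite sign. It holds for every $v$.

**Lemma 4.2 (Triangular deformation).** *Let $a:(0,\infty)\to[0,\infty)$ be continuous and nondecreasing. For $1\le k<d$,*

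$$
\operatorname{Re}\,\mathbb E\big[a(Q)\operatorname{Tr}\big((M-Z)\Pi_k\big)\big]\ge0. \tag{9}
$$

*If equality holds for $a(t)=t$, then $\dot q(E_{k,k+1})v=0$.*

*Proof.* Split $b$ into blocks of sizes $k$ and $d-k$, and put

$$
b(z)=\begin{pmatrix}b_{11}&z\,b_{12}\\0&b_{22}\end{pmatrix},\qquad z\in\mathbb C.
$$

This matrix is invertible for all $z$. Thus $q(b(z))v$ is a vector-valued polynomial without zeros, and

$$h(z)=\log\|q(b(z))v\|^2$$

is smooth and subharmonic. Choose $\psi$ with $\psi'(t)=a(e^t)$. Then $\psi$ is convex and nondecreasing, so $\psi\circ h$ is subharmonic.

For $z\ne0$ we have $b(z)=D_zbD_z^{-1}$, where $D_z=z\Pi_k+\mathbf 1-\Pi_k$. When $|z|=1$, this is the Cholesky factor of $D_z\tau D_z^\dagger$, so it has the same distribution as $b$. Consequently

$$
G(r):=\mathbb E\,\psi(h(r))=\mathbb E\int_0^{2\pi}\psi\big(h(re^{i\theta})\big)\frac{d\theta}{2\pi}. \tag{10}
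$$

Circular means of a subharmonic function are nondecreasing in the radius, so $G'(1)\ge0$.

Since $b'(1)=(\Pi_k-b\Pi_kb^{-1})b$, the derivative of $h$ along the real axis at $1$ is

$$
2\operatorname{Re}\operatorname{Tr}\big(M(\Pi_k-b\Pi_kb^{-1})\big)=2\operatorname{Re}\operatorname{Tr}\big((M-Z)\Pi_k\big).
$$

Thus $G'(1)$ is twice the left side of (9), which proves (9).

Now take $a(t)=t$ and $\psi=\exp$, and expand $q(b(z))v=\sum_lz^lc_l(\tau)$. By (10),

$$G(r)=\sum_lr^{2l}\,\mathbb E\|c_l\|^2.$$

If $G'(1)=0$, then $c_l=0$ almost surely for all $l\ge1$. By continuity this holds on the whole orbit. Hence

$$
q\big(b(0)^{-1}b(z)\big)v=v \tag{11}
$$

for every $z$ and every $\tau$ in the orbit.

Diagonalize $\rho$ with two distinct eigenvalues in positions $k$ and $k+1$, and rotate that coordinate plane by $\pi/4$. The Cholesky factor of the resulting $\tau$ has exactly one nonzero off-diagonal entry, in position $(k,k+1)$. So $b(0)^{-1}b(z)=\exp(zcE_{k,k+1})$ with $c\ne0$. Differentiating (11) at $z=0$ gives $\dot q(E_{k,k+1})v=0$. ∎

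**Proof of Theorem 1.3 for $f\in\mathcal F$.** Let $v$ be a local maximizer. After a rotation, $m=\operatorname{diag}(m_1,\dots,m_d)$ with $m_1\ge\dots\ge m_d$. Thus

$$
m=m_d\mathbf 1+\sum_{k<d}(m_k-m_{k+1})\Pi_k.
$$

The matrices $Z$ and $M$ are similar, so $\operatorname{Tr}Z=\operatorname{Tr}M$ and $\operatorname{Tr}Z^2=\operatorname{Tr}M^2$. It follows that

$$
\operatorname{Tr}(Z-m)^2=\|M-m\|_2^2+2\sum_{k<d}(m_k-m_{k+1})\operatorname{Tr}\big((M-Z)\Pi_k\big).
$$

Multiply by $w(Q)$, average, and take real parts. Lemma 4.1, and Lemma 4.2 with $a=w$, give

$$\mathbb E\big[w(Q)\|M-m\|_2^2\big]\le0.$$

Since $w>0$, we have $M=m$ almost surely. By (7) and (4), for every $k$,

$$
\mathbb E[Q\operatorname{Tr}(Z\Pi_k)]=\varphi_\lambda(\rho)\operatorname{Tr}(m\Pi_k)=\mathbb E[Q\operatorname{Tr}(M\Pi_k)].
$$

This is equality in (9) with $a(t)=t$. So all raising operators annihilate $v$, and $v\in\mathbb C\Omega_\lambda$. Every local maximizer is therefore coherent. A global maximizer exists by compactness, which proves (3) under the standing assumptions.

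For general $f\in\mathcal F$, take smooth probability densities $\eta_\epsilon$ supported in $[-\epsilon,\epsilon]$ and put

$$
f_\epsilon(t)=\int f(e^ut)\,\eta_\epsilon(u)\,du+\epsilon t^2. \tag{12}
$$

This function is smooth on $(0,\infty)$, and

$$t^2f_\epsilon''(t)=\int w(e^ut)\eta_\epsilon(u)\,du+2\epsilon t^2$$

is positive and nondecreasing. Also $f_\epsilon\to f$ uniformly on $[0,1]$, so (3) holds for $f$. Finally, both sides of (3) are continuous in $\rho$, and the invertible non-scalar states are dense in $\mathcal D_d$. ∎

## 5 All convex functions for qubits

We complete the proof of Theorem 1.3 by treating $d=2$ and arbitrary convex $f$. By (12) and continuity, we may assume that $f$ is smooth on $(0,\infty)$ and that $\rho$ has eigenvalues $x_1>x_2>0$. Let $j=(\lambda_1-\lambda_2)/2$. The case $j=0$ is trivial, so assume $j>0$.

Let $\sigma_a$ be the Pauli matrices and $J_a=\dot q(\sigma_a/2)$ the spin-$j$ operators. Then $\sum_aJ_a^2=j(j+1)$. Every unit vector $u$ satisfies

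$$
\sum_a\langle u,J_au\rangle^2\le j^2, \tag{13}
$$

because the largest eigenvalue of each spin component is $j$. Coherent vectors give equality. Define

$$
F_v(r,\theta)=\int_{\mathrm{SU}(2)}f\big(e^\theta\|q(e^{r\sigma_3/4}U)v\|^2\big)\,dU.
$$

The left side of (3) is $F_v(r,\theta)$ at $r=\log(x_1/x_2)$ and $e^\theta=(x_1x_2)^{n/2}$.

**Lemma 5.1.** *For $r>0$,*

$$
\big(\partial_r^2+\coth(r/2)\,\partial_r\big)F_v\le\big(j^2\partial_\theta^2+j\,\partial_\theta\big)F_v,
$$

*with equality when $v$ is coherent.*

*Proof.* For a function $\Phi$ on $\mathrm{SL}(2,\mathbb C)$ put

$$
\mathcal L\Phi(g)=\sum_{a=1}^3\frac{d^2}{dt^2}\Phi(e^{t\sigma_a/4}g)\Big|_{t=0}.
$$

This operator commutes with right translations.

An $\mathrm{SU}(2)$-bi-invariant function depends only on the number $r\geq0$ defined by $\operatorname{Tr}g^\dagger g=2\cosh(r/2)$. Along $e^{t\sigma_a/4}e^{r\sigma_3/4}$, this number is $r+t$ for $a=3$ and small $t$. For $a=1,2$ it solves $\cosh(r(t)/2)=\cosh(t/2)\cosh(r/2)$, so

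$$r(t)=r+\tfrac14t^2\coth(r/2)+O(t^4).$$

Hence $\mathcal L$ acts on bi-invariant functions as $\partial_r^2+\coth(r/2)\partial_r$, the familiar radial Laplacian of hyperbolic three-space.

Now take $\Phi(g)=f(Q)$ with $Q=e^\theta\|q(g)v\|^2$, and let $u=q(g)v/\|q(g)v\|$. Replacing $g$ by $e^{t\sigma_a/4}g$ multiplies $Q$ by $\langle u,e^{tJ_a}u\rangle$. By (13) and convexity,

$$
\begin{aligned}
\mathcal L\Phi&=j(j+1)Qf'(Q)+Q^2f''(Q)\sum_a\langle u,J_au\rangle^2\\
&\le j(j+1)Qf'(Q)+j^2Q^2f''(Q)\\
&=(j^2\partial_\theta^2+j\partial_\theta)\Phi.
\end{aligned}
$$

If $v$ is coherent, then so is $u$ by the QR decomposition, and equality holds. The function $\Phi$ is invariant under left translation by $\mathrm{SU}(2)$. Averaging over right translations proves the lemma. ∎

**Proof of Theorem 1.3 for $d=2$.** Put

$$W=\sinh(r/2)\,e^{\theta/(2j)}\,(F_{\Omega_\lambda}-F_v).$$

Direct differentiation and Lemma 5.1 give

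$$
B:=\partial_r^2W-j^2\partial_\theta^2W\ge0\qquad(r>0).
$$

Both $F_v$ and $F_{\Omega_\lambda}$ equal $f(e^\theta)$ at $r=0$, so $W$ and $\partial_rW$ vanish there. D'Alembert's formula yields

$$
W(r,\theta)=\frac1{2j}\int_0^r\int_{|\theta'-\theta|\le j(r-r')}B(r',\theta')\,d\theta'\,dr'\ \ge0.\qquad∎
$$

## 6 Optimality of Keyl's measurement for information

Diagonalizing the states $\Gamma_{\lambda,y}$ of Lemma 3.1 and using convexity, we obtain from Theorem 1.3 that

$$
\mathbb E_\rho f(Q_{\lambda,y})\le\mathbb E_\rho f(\Delta_\lambda),\qquad f\in\mathcal F_d. \tag{14}
$$

**Proof of Theorem 1.2.** Put $\omega_\lambda=\int\varphi_\lambda\,d\mu$. If $\omega_\lambda=0$, then $q_\lambda(\rho)=0$ for $\mu$-almost every $\rho$, and we omit this $\lambda$. By (6) and the invariance of $\mu$,

$$
\bar p(y)=\sum_\lambda N_\lambda\omega_\lambda k_\lambda(y),\qquad
\frac{p(y|\rho)}{\bar p(y)}=\sum_\lambda\frac{N_\lambda\omega_\lambda k_\lambda(y)}{\bar p(y)}\cdot\frac{Q_{\lambda,y}(\rho)}{\omega_\lambda},
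$$

where the second formula applies when $\bar p(y)>0$. The class $\mathcal F_d$ is closed under rescaling the argument. So Jensen's inequality and (14) give

$$
\bar p(y)\int f\!\left(\frac{p(y|\rho)}{\bar p(y)}\right)d\mu(\rho)
\le\sum_\lambda N_\lambda\omega_\lambda k_\lambda(y)\int f\!\left(\frac{\Delta_\lambda}{\omega_\lambda}\right)d\mu. \tag{15}
$$

Integrating over $y$ and using (5),

$$
I_f(E;\mu)\le\sum_\lambda N_\lambda\omega_\lambda\int f(\Delta_\lambda/\omega_\lambda)\,d\mu=I_f(E^{\rm Keyl};\mu). \tag{16}
$$

Assume now the hypotheses of the equality statement. All $\omega_\lambda$ are positive, and equality in (16) means equality in (15) for almost every $y$. Fix such a $y$.

The ratio $p(y|\cdot)/\bar p(y)$ is a convex combination of the functions $\langle v,q_\lambda(\cdot)v\rangle/\omega_\lambda$, where $v$ runs over an orthonormal eigenbasis of $\Gamma_{\lambda,y}$. By strict convexity, continuity and full support, all functions that occur with positive weight coincide on $\mathcal D_d$. They are homogeneous polynomials of the same degree, so they coincide on all matrices. Linear independence of matrix entries leaves only one pair $(\lambda,v)$.

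The invertible non-scalar states have positive $\mu$-measure. On them (3) is strict unless $v$ is coherent. Hence $v$ is coherent, and $p(y|\cdot)$ has the stated form.

Conversely, if $p(y|\cdot)$ has that form, linear independence shows that only one $\lambda$ occurs in (6). Then (15) is an equality. ∎

For $n\ge2$, the diagram $(n-1,1)$ occurs on a set of outcomes of positive measure, and its $\Delta_\lambda$ vanishes on all pure states. The likelihood of a nonzero separable effect does not. Under the hypotheses of the equality statement, therefore, no adaptive single-copy strategy is optimal.

## 7 Confidence regions from Keyl's measurement

In this section we prove Theorem 1.1. For $c>0$ define

$$
g_c(t)=\sup_{u\ge0}\big[(1-e^{-u})t-cu\big]=
\begin{cases}0,&t\le c,\\ t-c-c\log(t/c),&t>c.\end{cases}
$$

Then $t^2g_c''(t)=c\,\mathbf 1_{t>c}$, so $g_c\in\mathcal F$. Taking $u=0$ and $u=s$ in the supremum shows that, for every $\phi\in[0,1]$,

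$$
\phi\,\big[(1-e^{-s})t-cs\big]\ \le\ g_c(t)\ \le\ (t-c)_+. \tag{17}
$$

**Proof of Theorem 1.1.** Write the given procedure in the form (6), and define

$$
\begin{aligned}
\beta_\lambda(\rho)&=\int k_\lambda(y)\,\mathbb E_\rho[\phi(y,\tau)]\,d\nu(y),\\
\gamma_\lambda(\rho)&=\int k_\lambda(y)\,\mathbb E_\rho[\phi(y,\tau)Q_{\lambda,y}(\tau)]\,d\nu(y).
\end{aligned}
$$

These depend only on the spectrum of $\rho$. They satisfy $\beta_\lambda\le1$ and $\gamma_\lambda\le\varphi_\lambda$. By Lemma 3.1, Tonelli's theorem and the invariance of $\mu$,

$$
\overline C(\rho)=\sum_\lambda N_\lambda\gamma_\lambda(\rho),\qquad
\overline V_\mu(\rho)=\sum_\lambda N_\lambda\varphi_\lambda(\rho)\int\beta_\lambda\,d\mu. \tag{18}
$$

*Construction.* Put $\alpha_\lambda(\rho)=\min\{1,s\beta_\lambda(\rho)\}$ and

$$
c=c_\lambda(\rho)=\inf\{t\ge0:\mathbb E_\rho\mathbf 1_{\Delta_\lambda>t}\le\alpha_\lambda(\rho)\}.
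$$

Let $\chi_{\lambda,\rho}(t)$ equal $1$ for $t>c$ and $0$ for $t<c$. At $t=c$, give it the least value in $[0,1]$ for which

$$\mathbb E_\rho\,\chi_{\lambda,\rho}(\Delta_\lambda)=\alpha_\lambda(\rho).$$

Such a value exists by the choice of $c$, and these quantities are Borel functions of the spectrum of $\rho$.

On outcome $(\lambda,U)$ of Keyl's measurement, include $\rho$ in the region with probability

$$
\chi_{\lambda,\rho}\big(\Delta_\lambda(U^\dagger\rho U)\big).
$$

This rule is covariant and does not involve $\mu$. By (1), it has the form stated in the theorem.

*Volume.* By the invariance of $\mu$, the expected volume given the outcome $(\lambda,U)$ is $\int\alpha_\lambda\,d\mu$. The diagram $\lambda$ has probability $N_\lambda\varphi_\lambda(\rho)$. Since $\alpha_\lambda\le s\beta_\lambda$, equation (18) gives $V^{\rm Keyl}_\mu(\rho)\le s\overline V_\mu(\rho)$.

*Coverage.* By (5),

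$$C^{\rm Keyl}(\rho)=\sum_\lambda N_\lambda\,\mathbb E_\rho[\chi_{\lambda,\rho}(\Delta_\lambda)\Delta_\lambda].$$

In view of (18), it suffices to prove

$$
\mathbb E_\rho[\chi_{\lambda,\rho}(\Delta_\lambda)\Delta_\lambda]\ge(1-e^{-s})\gamma_\lambda(\rho). \tag{19}
$$

The left side equals $\mathbb E_\rho(\Delta_\lambda-c)_++c\,\alpha_\lambda(\rho)$. If $c=0$, this is $\varphi_\lambda(\rho)\ge\gamma_\lambda(\rho)$.

If $c>0$, then $\alpha_\lambda(\rho)<1$, so $\alpha_\lambda(\rho)=s\beta_\lambda(\rho)$. By (17) and (14),

$$
\begin{aligned}
\mathbb E_\rho(\Delta_\lambda-c)_+&\ge\mathbb E_\rho\, g_c(\Delta_\lambda)\\
&\ge\int k_\lambda(y)\,\mathbb E_\rho\, g_c(Q_{\lambda,y})\,d\nu(y)\\
&\ge(1-e^{-s})\gamma_\lambda(\rho)-cs\beta_\lambda(\rho).
\end{aligned}
$$

Adding $c\,\alpha_\lambda(\rho)$ proves (19).

*Qubits.* If $d=2$, take $\alpha_\lambda=\beta_\lambda$ instead. Then $V_\mu^{\rm Keyl}=\overline V_\mu$. Now (14) applies to $(t-c)_+$ itself, and $(t-c)_+\ge\phi\,(t-c)$. This gives

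$$\mathbb E_\rho(\Delta_\lambda-c)_+\ge\gamma_\lambda(\rho)-c\beta_\lambda(\rho),$$

so $C^{\rm Keyl}\ge\overline C$. ∎

## Appendix A. The value of the accessible information

Put $\varphi_{p\lambda}(\rho)=\mathbb E_\rho\Delta_\lambda^p$. If $\rho$ has eigenvalues $x_1>\dots>x_d>0$, the Gelfand–Naimark formula states that

$$
\varphi_{p\lambda}(\rho)=\frac{\det\big(x_i^{\,p\lambda_j+d-j}\big)_{i,j}}{\prod_{i<j}(x_i-x_j)}\ \prod_{i<j}\frac{j-i}{p(\lambda_i-\lambda_j)+j-i}. \tag{20}
$$

For positive integers $p$, this follows from (4) and Weyl's character and dimension formulas. Both sides are bounded and analytic on $\operatorname{Re}p>0$, so they agree there by Carlson's theorem.

**Proposition A.1.** *For a unitarily invariant prior $\mu$, the accessible information of $n$ copies is*

$$
I_{\rm acc}=\sum_\lambda N_\lambda\left(\int\partial_p\varphi_{p\lambda}\big|_{p=1}\,d\mu-\omega_\lambda\log\omega_\lambda\right).
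$$

*If $\mu$ is uniform on the states with spectrum $x_1>\dots>x_d>0$, then as $n\to\infty$,*

$$
I_{\rm acc}=\sum_{i<j}\log\frac{n\,(x_i-x_j)^2}{e\,(j-i)\,x_i}+o(1). \tag{21}
$$

*Proof.* The first formula is (16) with $f(t)=t\log t$. For a single orbit it reads

$$
I_{\rm acc}=\sum_\lambda N_\lambda\varphi_\lambda\,I_\lambda,\qquad I_\lambda=\partial_p\log\varphi_{p\lambda}\big|_{p=1}-\log\varphi_\lambda.
$$

Here $I_\lambda$ is the relative entropy of the probability density $\Delta_\lambda/\varphi_\lambda$, which is at most $\dim\mathcal Q_\lambda\le(n+1)^{d(d-1)/2}$. Hence $0\le I_\lambda=O(\log n)$, uniformly in $\lambda$.

The Keyl–Werner bound, recalled in [2, Section 2.3], is

$$N_\lambda\varphi_\lambda\le(n+1)^{d(d-1)/2}e^{-nD(\lambda/n\|x)},$$

with $D$ the classical relative entropy. With Pinsker's inequality, it shows that the diagrams with $\|\lambda/n-x\|_1>n^{-1/3}$ contribute $o(1)$.

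For the remaining diagrams, all gaps $\lambda_i-\lambda_{i+1}$ are of order $n$. The determinant in (20) then equals $\prod_ix_i^{p\lambda_i+d-i}\,(1+O(e^{-cn}))$ for some $c>0$, uniformly for complex $p$ with $|p-1|\le1/2$. Cauchy's estimate controls the derivative of the error. Writing $\ell_{ij}=\lambda_i-\lambda_j$, we obtain

$$
I_\lambda=\sum_{i<j}\left(\log\frac{(x_i-x_j)(\ell_{ij}+j-i)}{(j-i)\,x_i}-\frac{\ell_{ij}}{\ell_{ij}+j-i}\right)+o(1).
$$

Substituting $\ell_{ij}=n(x_i-x_j)+O(n^{2/3})$ gives (21). ∎

Formula (21) can be read off from Keyl's rate function. If $\rho_\theta$ is $\operatorname{diag}(x)$ rotated by an angle $\theta$ in the $(i,j)$ plane, then

$$
S^{\rm Keyl}(\operatorname{diag}(x)\|\rho_\theta)=-(x_i-x_j)\log\Big(1-\frac{x_i-x_j}{x_i}\sin^2\theta\Big)=\frac{(x_i-x_j)^2}{x_i}\,\theta^2+O(\theta^4).
$$

So the Hessian of the rate function determines the constant term in the largest amount of information that any measurement can extract about the eigenbasis.

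## References

[1] M. Keyl, *Quantum state estimation and large deviations*, Rev. Math. Phys. **18**, 19 (2006).

[2] A. Grootveld, A. Maloney, J. Pollack, P. Wu, *The optimal rate function in covariant quantum state tomography*, arXiv:2606.16948.

[3] A. Grootveld, A. Maloney, J. Pollack, P. Wu, *Refined sample complexities from the tomographic rate function*, arXiv:2609.40271.

[4] M. Hayashi, H.-C. Cheng, *Quantum hypothesis testing with covariant measurements*, arXiv:2611.35770.

[5] A. Pelecanos, J. Spilecki, J. Wright, *The debiased Keyl's algorithm: a new unbiased estimator for full state tomography*, arXiv:2510.07788.

[6] *Efficient pretty good measurements*, arXiv:2612.07952.

[7] M. Hayashi, *Asymptotic estimation theory for a finite-dimensional pure state model*, J. Phys. A **31**, 4633 (1998).

[8] M. Hayashi, A. Dasgupta, N. A. Warsi, *Haar-Bayesian pure-state prediction under relative-entropy loss: arbitrary-effect reduction and global optimality*, arXiv:2609.10072.

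[9] E. Bagan, M. A. Ballester, R. D. Gill, A. Monras, R. Muñoz-Tapia, *Optimal full estimation of qubit mixed states*, Phys. Rev. A **73**, 032301 (2006).

[10] S. Lahiry, *Classical sufficiency in quantum statistical experiments*, arXiv:2609.29348.

[11] R. Jozsa, D. Robb, W. K. Wootters, *Lower bound for accessible information in quantum mechanics*, Phys. Rev. A **49**, 668 (1994).

[12] R. Tarrach, G. Vidal, *Universality of optimal measurements*, Phys. Rev. A **60**, R3339 (1999).

[13] M. Christandl, R. Renner, *Reliable quantum state tomography*, Phys. Rev. Lett. **109**, 120403 (2012).

[14] R. Blume-Kohout, *Robust error bars for quantum tomography*, arXiv:1202.5270.

[15] J. W. Pratt, *Length of confidence intervals*, J. Amer. Statist. Assoc. **56**, 549 (1961).

[16] E. H. Lieb, J. P. Solovej, *Proof of an entropy conjecture for Bloch coherent spin states and its generalizations*, arXiv:1208.3632; *Proof of the Wehrl-type entropy conjecture for symmetric SU(N) coherent states*, arXiv:1506.07633.

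[17] A. Sugita, *Proof of the generalized Lieb–Wehrl conjecture for integer indices larger than one*, arXiv:nlin/0208007.

[18] R. Reuvers, *Minimal output entropy for the channels that add or remove a box of a Young diagram, and a Pauli principle for every permutation symmetry*, arXiv:2609.33498. Zhang's work is reference [50] there.

[19] H. B. Lawson, J. Simons, *On stable currents and their application to global problems in real and complex geometry*, Ann. of Math. **98**, 427 (1973).
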